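\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\mRW}{\hat m_{\mathrm{RW}}}

\begin{document}

\title{Coalescence in high-degree branching networks of unknown topology can be
corrected from a vanishing subsample, but not from polynomially long recordings
of the total activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coalescence, the simultaneous activation of a node by several sources, makes
macroscopic estimates of the branching parameter differ from its microscopic
value $m$. The known correction requires the network ensemble and the activity
of all nodes. We determine when $m$ can be inferred without either. We consider
stationary networks of $N$ nodes in which every node is driven and has
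out-strength $m$, inputs and in-strengths are bounded, and no weight exceeds
$1/K$, where $K\ge\ln^6N$. Topology and inputs are otherwise arbitrary and
unknown, and $m$ may exceed one. We prove that a rate-weighted ratio of two
covariances recovers $m$ from about $n$ random nodes recorded for $T$ steps,
provided that $n\gg\sqrt{N/K}$ and $T\gg(N/n)^2$ up to logarithmic factors. For
$T$ polynomial in $N$, both conditions are necessary, up to logarithmic
factors, for any estimator that works on the whole class. In contrast, the total
activity of all $N$ nodes admits no such estimator at any polynomial $T$. For a
class of annealed networks with rates in a given interval, we compute the best
worst-case relative error attainable from the total activity. For $T=N^\alpha$
with non-integer $\alpha$, it is the reciprocal of a Chebyshev polynomial of
degree $\lceil\alpha\rceil$.
\end{abstract}
\maketitle

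\section{Introduction}

Spikes in a neural circuit and infections in a population both propagate along
a network that is largely hidden from the observer~\cite{beggs,pastor}. Their
dynamics are commonly summarized by the branching parameter $m$, the mean number
of activations sent by one active node. Its distance from the critical value
$m=1$ is used to judge how stable and how sensitive a system
is~\cite{kinouchi,wilting}.

On the macroscopic level, one estimates the branching parameter by treating the
number of active nodes as a branching process. For such a process, the multistep
regression of Wilting and Priesemann remains consistent under
subsampling~\cite{wilting}. On a network, however, several activations can reach
the same node. Zierenberg, Wilting, Priesemann, and Levina showed that this
coalescence biases macroscopic estimates even for infinite system size, so that
a supercritical network can appear subcritical~\cite{zierenberg}. They removed
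the bias for a fully sampled homogeneous annealed network by fitting its scaling
function. They expected the bias to persist for heterogeneous topologies and
inputs, and left subsampling open. An experiment typically faces all of these
difficulties together, and the scaling function is then unknown.

Rigorous inference results for large networks are available when the
interactions are linear and the graph is a dense Erd\H{o}s--R\'enyi
graph~\cite{delattre,chevallier}, including under
subsampling~\cite{liu,liuxuzhang}. These models have no coalescence. For the
deterministic susceptible--infected--susceptible model, reconstruction has been
analyzed when every node is observed~\cite{keliger}. Other work asks which
network properties can be read from total counts or event
times~\cite{ma,kiss,mossel,lalovic}. To our knowledge, neither a subsampling
estimator of the microscopic $m$ that is valid uniformly over topologies nor the
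limits of such an estimate have been established.

Here we ask: ``Which observations reveal the microscopic branching parameter
when the network is unknown?'' We consider driven networks with equal
out-strengths, bounded inputs and in-strengths, and many weak connections
(Sec.~\ref{secModel}). We first show that coalescence reduces covariances by a
factor that depends only on the rate of the target node
(Sec.~\ref{secResponse}). This leads to an estimator that works for every such
network from a vanishing random fraction of its nodes (Sec.~\ref{secUpper}). For
recordings of polynomial length, its requirements on sample size and recording
length are optimal up to logarithms (Sec.~\ref{secLower}). We then show that no
polynomially long recording of the total activity achieves the same, and we find
the exact remaining error for a class of annealed networks
(Sec.~\ref{secTotal}). Section~\ref{secDiscussion} discusses consequences and
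restrictions.

\section{Model and methods}
\label{secModel}

\subsection{Branching network}

Each of $N$ nodes is silent or active, $s^i_t\in\{0,1\}$, and the total activity
is $A_t=\sum_is^i_t$. In each time step, node $i$ receives external input with
probability $1-e^{-h_i}$, and the connection $j\to i$ transmits with probability
$1-e^{-w_{ij}}$. All these \emph{noise variables} are independent. A node is
active if it receives external input or a transmission from a node that was
active in the previous step. Given $s_t$, the states $s^i_{t+1}$ are thus
independent, with activation probabilities
\begin{equation}
  p^i_t=1-e^{-\lambda^i_t},\qquad \lambda^i_t=h_i+\sum_jw_{ij}s^j_t .
\end{equation}
Following Ref.~\cite{zierenberg}, we give every node the same out-strength,
\begin{equation}\label{eqOut}
  \sum_iw_{ij}=m\qquad\text{for all }j .
\end{equation}
An active node therefore sends on average $m$ activations, some of which are
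lost to coalescence.

We fix positive constants $h_0,m_0,L$ and let $\mathcal N(N,K)$ be the class of
all such networks with
\begin{equation}\label{eqClass}
  0\le w_{ij}\le\frac1K,\qquad h_i\ge h_0,\qquad
  h_i+\sum_jw_{ij}\le L,\qquad m\ge m_0 .
\end{equation}
These conditions imply $m\le L$ and $K\le N/m_0$. Throughout, we assume
$K\ge\ln^6N$. The class allows directed, modular, spatial, and sparse
($K/N\to0$) networks. We call a network \emph{annealed} if $w_{ij}=g_i/N$ does
not depend on $j$. In that case one can take $K=N/L$, and $A_t$ is itself a
Markov chain.

All recordings are stationary. We write $\langle\cdot\rangle$ for expectation
values, $a_i=\langle s^i_t\rangle$ for the rate of node $i$, and $V=\Var[A_t]$.

\subsection{Subsampling and rate-weighted estimator}

Independently of the dynamics and of each other, nodes are assigned to a set $S$
with probability $\rho=n/N\le1/2$, to a disjoint set $S'$ with probability
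$\rho$, and otherwise remain hidden. This amounts to recording about $2n$ random
nodes and splitting them at random. We observe their individual states for $T$
steps.

Let $\ell=\lceil\ln^2N\rceil$ and $M=\lfloor(T-2)/(2\ell+4)\rfloor$, and select
the times $t_k=k(\ell+2)$, $k=1,\dots,2M$. Let $\hat a_i$ be the average of
$s^i_{t_k}$ over the first $M$ of them, and put
\begin{equation}
  X_t=\sum_{i\in S}s^i_t,\qquad
  Y_t=\sum_{i\in S}\frac{s^i_t}{1-\hat a_i},\qquad
  Z_t=\sum_{j\in S'}s^j_t .
\end{equation}
The \emph{rate-weighted} (RW) estimator is
\begin{equation}\label{eqRW}
  \mRW=\frac{\widehat{\Cov}[Y_{t+2},Z_t]}{\widehat{\Cov}[X_{t+1},Z_t]},
\end{equation}
where $\widehat{\Cov}$ is the unbiased sample covariance over the last $M$
selected times. We set $\mRW=0$ if any denominator vanishes. The estimator uses
$N$ only through the spacing $\ell$, and it uses no other network parameter.

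Taking a ratio of lagged covariances to cancel the sampling fraction is the idea
of Ref.~\cite{wilting}. Dividing by the susceptible fraction is familiar from
deterministic epidemic models~\cite{keliger}. Our task is to show that their
combination is valid for the stochastic dynamics on every network of the class.

\subsection{Conventions and basic properties}

Limits refer to $N\to\infty$, with $T$ at most polynomial in $N$. The letters
$c,C$ denote positive constants that depend only on parameters held fixed, and
$x\asymp y$ means $cy\le x\le Cy$. A quantity is \emph{negligible} if it decays
faster than every power of $N$, uniformly over the class. An event holds
\emph{typically} if its complement has negligible probability. Two sequences of
distributions are \emph{indistinguishable} if their total variation distance
tends to zero. We set
\begin{equation}
  \delta=\frac{\ln N}{\sqrt K},\qquad\text{so that}\quad\delta\ell\le2 .
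\end{equation}
We use the standard inequalities of Hoeffding, Azuma, Bernstein, and
Pinsker~\cite{blm}, as well as Harris' inequality: increasing functions of
independent variables have non-negative covariance~\cite{harris}. ``Increasing''
is always meant in the weak sense. The next three lemmas are proved in
Appendices~\ref{appBasic} and~\ref{appFluct}.

\begin{lemma}\label{lemMemory}
Two copies of the network with the same noise variables and arbitrary initial
states differ at a given node after $u$ steps with probability at most
$e^{-h_0u}$.
\end{lemma}

The stationary process is therefore unique and is an increasing function of the
noise variables. By Harris' inequality, all covariances between node states are
non-negative, so that $V\ge\sum_ia_i(1-a_i)\ge cN$. Moreover, polynomially many
time windows separated by $\ell$ steps are independent up to a negligible error
in total variation. We will treat them as independent.

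\begin{lemma}\label{lemConc}
The equations $\bar\lambda_i=h_i+\sum_jw_{ij}(1-e^{-\bar\lambda_j})$ have a
unique solution in $[h_0,L]^N$, and typically
$\max_i|\lambda^i_t-\bar\lambda_i|\le C_0\delta$ for a constant $C_0$. For the
matrix $J_{ij}=e^{-\bar\lambda_i}w_{ij}$, the row sums of $J^u$ are at most
$C(1-h_0/L)^u$.
\end{lemma}

In particular,
\begin{equation}\label{eqRates}
  1-a_i=e^{-\bar\lambda_i}[1+O(\delta)],\qquad \Var[p^i_t]\le C\delta^2 .
\end{equation}

\begin{lemma}\label{lemFluct}
Let $\zeta^j_t=s^j_t-p^j_{t-1}$. For $0\le u\le\ell$, and up to negligible
additive errors,
\begin{equation}\label{eqImpulse}
  c\,(J^u)_{ij}\le\langle s^i_u\zeta^j_0\rangle\le C\,(J^u)_{ij}.
\end{equation}
Moreover, typically $|A_t-\langle A_t\rangle|\le C\sqrt V\ln N$.
\end{lemma}

The last bound is relative to $V$. We therefore need no assumption that the
fluctuations of $A_t$ are of order $\sqrt N$.

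\section{Results}

\subsection{Coalescence reduces covariances by the silence probability of the
target}
\label{secResponse}

The covariance between two nodes is small, so an additive mean-field error could
exceed it. Monotonicity gives a multiplicative error instead.

\begin{lemma}\label{lemResponse}
Let $\Xi$ be determined by the states up to time $t$, with $|\Xi|\le N$ and
$\langle\Xi\rangle=0$. Suppose that $\langle f(s_t)\Xi\rangle\ge0$ for every
increasing $f$. Then, up to negligible additive errors,
\begin{equation}\label{eqResponse}
  e^{-C_0\delta}\sum_jJ_{ij}\langle s^j_t\Xi\rangle
  \le\langle s^i_{t+1}\Xi\rangle
  \le e^{C_0\delta}\sum_jJ_{ij}\langle s^j_t\Xi\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(\lambda)=1-e^{-\lambda}$ for $|\lambda-\bar\lambda_i|\le C_0\delta$,
and continue $\phi$ along its tangents outside this interval. By the Markov
property and Lemma~\ref{lemConc}, $\langle s^i_{t+1}\Xi\rangle$ differs
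negligibly from $\langle\phi(\lambda^i_t)\Xi\rangle$. The slope of $\phi$ lies
between $\beta_\pm=e^{-\bar\lambda_i\pm C_0\delta}$. Both
$\phi(\lambda^i_t)-\beta_-\lambda^i_t$ and $\beta_+\lambda^i_t-\phi(\lambda^i_t)$
are thus increasing functions of $s_t$, and
\[
  \beta_-\langle\lambda^i_t\Xi\rangle\le\langle\phi(\lambda^i_t)\Xi\rangle
  \le\beta_+\langle\lambda^i_t\Xi\rangle .
\]
Finally, $\langle\lambda^i_t\Xi\rangle=\sum_jw_{ij}\langle s^j_t\Xi\rangle$.
\end{proof}

By Harris' inequality, the lemma applies to $\Xi=A_0-\langle A_0\rangle$ at every
$t\ge0$. Equation~\eqref{eqOut} gives $\sum_i\lambda^i_t=\sum_ih_i+mA_t$. Summing
Eq.~\eqref{eqResponse} over $i$ and using Eq.~\eqref{eqRates}, we obtain, first
for $t=0$ and then for $t=1$,
\begin{equation}\label{eqBias}
  \frac{\Cov[A_{t+1},A_0]}{\Cov[A_t,A_0]}
  =m\,[1+O(\delta)]\sum_i\mu_i(1-a_i),\qquad
  \mu_i=\frac{\Cov[\lambda^i_t,A_0]}{m\,\Cov[A_t,A_0]} .
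\end{equation}
The weights $\mu_i$ are non-negative and sum to one. Hence $\Cov[A_1,A_0]\asymp V$
and $\Cov[A_2,A_0]\asymp V$, which is why the negligible errors can be absorbed.

For $t=0$, the left side of Eq.~\eqref{eqBias} is the linear-regression
estimate. Since $1-a_i\le e^{-h_0}$, it asymptotically underestimates $m$ on
every topology in the class. This confirms the expectation of
Ref.~\cite{zierenberg} for these networks. The size of the bias depends on the
unknown weights $\mu_i$. They drop out if we divide by $1-a_i$ \emph{before}
summing:
\begin{equation}\label{eqKey}
  \sum_i\frac{\Cov[s^i_2,A_0]}{1-a_i}=m\,[1+O(\delta)]\,\Cov[A_1,A_0].
\end{equation}

\subsection{Rate weighting recovers the microscopic parameter from a subsample}
\label{secUpper}

\begin{theorem}\label{thmUpper}
Let $K\ge\ln^6N$, let $T$ be at most polynomial in $N$, and suppose that
\begin{equation}
  \varepsilon_n=\frac{\ln N}{n}\sqrt{\frac NK}\to0,\qquad
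  \varepsilon_T=\frac{N\ln^2N}{n\sqrt T}\to0 .
\end{equation}
Then $\mRW/m-1=O(\delta+\sqrt{\varepsilon_n}+\varepsilon_T)$ in probability,
uniformly over $\mathcal N(N,K)$. The probability refers to the sample and the
dynamics.
\end{theorem}

\begin{proof}
We treat the denominator ($\tau=1$, $u_i=1$) and the numerator ($\tau=2$,
$u_i=1/(1-a_i)$) together. Let $c_{ij}=\Cov[s^i_\tau,s^j_0]\ge0$ and
$\Gamma_\tau=\sum_{i,j}u_ic_{ij}$. By Sec.~\ref{secResponse},
$\Gamma_\tau\asymp V$ and $\Gamma_2/\Gamma_1=m[1+O(\delta)]$. It suffices to show
that each sample covariance in Eq.~\eqref{eqRW} equals $\rho^2\Gamma_\tau$ up to
the stated relative error.

\emph{No node or pair dominates $\Gamma_\tau$.} We claim that
\begin{equation}\label{eqSpread}
  c_{ij}\le C\delta^2,\qquad
  \sum_jc_{ij}\le C\delta\sqrt V,\qquad
  \sum_ic_{ij}\le C\delta\sqrt V .
\end{equation}
The row sum equals $\Cov[p^i_{\tau-1},A_0]$ and is bounded by
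Eq.~\eqref{eqRates} and the Cauchy--Schwarz inequality. For the other two claims,
write
\[
  c_{ij}=\Cov[p^i_{\tau-1},p^j_{-1}]+\langle s^i_\tau\zeta^j_0\rangle .
\]
The first term is at most $C\delta^2$, and its sum over $i$ is
$\Cov[A_\tau,p^j_{-1}]\le C\delta\sqrt V$. For the second term we use
Eq.~\eqref{eqImpulse}. The entries of $J^\tau$ are at most $C/K\le C\delta^2$.
Its column sums are at most $m^\tau\le C\delta\sqrt V$, because $V\ge cN$ and
$K\le N/m_0$. This proves Eq.~\eqref{eqSpread}.

\emph{The sample is representative.} Let
$\Gamma^S_\tau=\sum_{i\in S,\,j\in S'}u_ic_{ij}$. Its mean over the sample is
\[
  \rho^2\sum_{i\ne j}u_ic_{ij}=\rho^2\Gamma_\tau[1+O(\delta^2)].
\]
The events $\{i\in S,j\in S'\}$ and $\{i'\in S,j'\in S'\}$ can be positively
correlated only if $i=i'$ or $j=j'$. The variance of $\Gamma^S_\tau$ is therefore
at most
\begin{equation}
  C\rho^2\sum_{i,j}c_{ij}^2
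  +C\rho^3\sum_i\Big(\sum_jc_{ij}\Big)^2
  +C\rho^3\sum_j\Big(\sum_ic_{ij}\Big)^2
  \le C\rho^2\delta^2V+C\rho^3\delta V^{3/2}.
\end{equation}
Since $\delta/(\rho\sqrt V)\le C\varepsilon_n$, this is at most
$C\varepsilon_n(\rho^2V)^2$. Thus
$\Gamma^S_\tau=\rho^2\Gamma_\tau[1+O(\delta^2+\sqrt{\varepsilon_n})]$ in
probability.

\emph{The rates are accurate.} Define $\hat a_i$ for hidden nodes as well. By
Hoeffding's inequality,
$\max_i|\hat a_i-a_i|\le\sqrt{\ln N/M}\le C\varepsilon_T$ with probability at
least $1-2/N$. We condition on rate estimates with this property, which affects
neither the sample nor the later windows. As all $c_{ij}$ are non-negative,
replacing $a_i$ by $\hat a_i$ changes $\Gamma^S_2$ by a factor
$1+O(\varepsilon_T)$.

\emph{The time averages converge.} Put $D=n+\rho^2V$ and decompose
\[
  Z_t-\sum_{j\in S'}a_j
  =\rho\,(A_t-\langle A_t\rangle)
  +\sum_j(\mathbf 1_{j\in S'}-\rho)(s^j_t-a_j).
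\]
We apply Lemma~\ref{lemFluct} to the first term and Bernstein's inequality, given
$s_t$, to the second. Since $\varepsilon_n\to0$ implies $n\gg\ln N$, the left
side is typically at most $C\sqrt D\ln N$ in absolute value. Given the sample,
the variances of $X_t$ and $Y_t$ are at most $C\sum_{i,j\in S}\Cov[s^i_t,s^j_t]$.
The mean of this bound over the sample is at most $CD$.

The sample covariance of $M$ independent copies of a pair $(Y,Z)$ is unbiased,
and its variance is at most $C\langle(Y-Y')^2(Z-Z')^2\rangle/M$, where $(Y',Z')$
is an independent copy. Averaged over the sample, both sample covariances thus
have mean squared error at most $CD^2\ln^2N/M$. Because $D/(\rho^2V)\le C/\rho$,
the error relative to $\rho^2\Gamma_\tau$ is of order
$\ln N/(\rho\sqrt M)\le C\varepsilon_T$.
\end{proof}

\subsection{Sample size and recording length are optimal up to logarithms}
\label{secLower}

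If either requirement is missed by more than a logarithmic factor, very different
values of $m$ can produce indistinguishable data.

\begin{theorem}\label{thmLower}
Fix $m_0\le m<m'$ with $h_0+m+m'\le L$. Let $\ln^6N\le K\le N/L$, let $n\ge1$,
and let $T$ be at most polynomial in $N$. Suppose that
\begin{equation}
  \text{(a)}\quad n\sqrt{K/N}\,\ln N\to0
  \qquad\text{or}\qquad
  \text{(b)}\quad T\,(n/N)^2\ln^6N\to0 .
\end{equation}
Then $\mathcal N(N,K)$ contains two networks with branching parameters $m$ and
$m'$ whose subsampled recordings are indistinguishable.
\end{theorem}

\begin{proof}
In both cases we use a homogeneous input $h$ and a topology in which all nodes
are equivalent. Their common rate $a(m,h)$ is continuous in $h$ and increasing in
$m$, and
\[
  a(m,h_0)\le a(m',h_0)\le1-e^{-h_0-m'}\le a(m,h_0+m').
\]
Hence some $h\in[h_0,h_0+m']$ gives $a(m,h)=a(m',h_0)=:a$. It suffices to show
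that each of the two recordings is indistinguishable from independent Bernoulli
variables with mean $a$.

(a) Arrange groups of $b=\lceil LK\rceil$ nodes on a directed ring, and connect
each node to all nodes of the next group with weight $m/b$ or $m'/b$. To allow
arbitrary $N$, leave between $b$ and $2b$ nodes as a separate all-to-all component
with the same out-strength. The sample meets this component with probability
$O(nK/N)\to0$, so we ignore it.

The number of groups is much larger than $\ell$. The expected number of recorded
pairs within ring distance $\ell$ is at most $Cn^2K\ell/N\to0$, so we may assume
that there is none. Replace each recorded state $s^i_t$ by the state obtained from
a silent network at time $t-\ell$ with the same noise. By Lemma~\ref{lemMemory},
this typically changes no entry. For a node in group $k$, the new state depends
only on the noise entering group $k-u$ at time $t-u$, for $0\le u<\ell$. These
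sets of variables are disjoint for different recorded pairs $(i,t)$. The new
states are thus independent, and their means differ negligibly from $a$.

(b) Take the all-to-all network. Condition on the recorded nodes, whose number
$n'$ is $O(n)$ in probability and may be assumed to satisfy $1\le n'\le N/2$.
Lemma~\ref{lemConc} with $K=N/L$ and Hoeffding's inequality show that typically
$|A_t-Na|\le C\sqrt N\ln N$.

Given the path of the total activity, the configurations $s_t$ are independent and
uniform among those with $A_t$ active nodes. Read the recorded states one by one,
ordered first by time and then by node. Consider the $k$th reading at time $t$.
Let $\mathcal O$ denote all previous readings, and let $B$ be the sum of the $k-1$
previous readings at time $t$. Given $\mathcal O$ and the path, the reading equals
one with probability $a+\eta$, where
\begin{equation}\label{eqEta}
  \eta=\frac{(A_t-Na)-(B-(k-1)a)}{N-k+1}.
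\end{equation}
By Eq.~\eqref{eqRates}, $\Var[B]\le n'+Cn'^2\ln^2N/N\le Cn'\ln^2N$. Hence
$\langle\eta^2\rangle\le C\ln^2N/N$.

The relative entropy of a Bernoulli distribution with mean $a+\eta$ with respect
to one with mean $a$ is at most $C\eta^2$. Each reading therefore adds at most
$C\ln^2N/N$ to the mutual information with the path. The readings up to time
$t-\ell$ carry negligible information about $A_t$, by Lemma~\ref{lemMemory} and
because $A_t$ takes only $N+1$ values. The chain rule gives
\[
  I(A_t;\mathcal O)\le Cn'\ell\ln^2N/N .
\]
We now apply Pinsker's inequality to $A_t-Na$, truncated to its typical range:
\[
  \big\langle\langle A_t-Na\,|\,\mathcal O\rangle^2\big\rangle
  \le CN\ln^2N\;I(A_t;\mathcal O)+o(1)\le Cn'\ln^6N .
\]
With Eq.~\eqref{eqEta}, this yields
$\langle\langle\eta|\mathcal O\rangle^2\rangle\le Cn'\ln^6N/N^2$. Given
$\mathcal O$ alone, the reading has mean $a+\langle\eta|\mathcal O\rangle$. Summing
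over all $n'T$ readings, the relative entropy of the recording with respect to
independent Bernoulli variables is at most $CT(n'/N)^2\ln^6N$, which tends to zero
in probability.
\end{proof}

Theorems~\ref{thmUpper} and~\ref{thmLower} give a phase diagram. Assume
$L>h_0+2m_0$, and let $K\le N/L$, $n$, and $T$ scale as $N^\kappa$, $N^\nu$, and
$N^\alpha$, with $\kappa>0$. Consistent estimation, uniformly over the class, is
possible if
\begin{equation}
  \nu>\frac{1-\kappa}2\qquad\text{and}\qquad\alpha>2(1-\nu),
\end{equation}
and it is impossible if either inequality is strictly reversed.

\subsection{The total activity leaves a finite error at every polynomial
recording length}
\label{secTotal}

We now suppose that only $A_1,\dots,A_T$ are observed, as for the non-linear
estimator of Ref.~\cite{zierenberg}. On every topology, Eq.~\eqref{eqOut} implies
\begin{equation}
  P[A_{t+1}=0\,|\,A_t]=\exp\Big(-\sum_ih_i-mA_t\Big).
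\end{equation}
The law of the total activity thus determines $m$. However, this identity concerns
exponentially rare events.

To quantify what shorter recordings reveal, fix $0<p_-<p_+<1$. Let $\mathcal A$
be the set of annealed networks that satisfy Eq.~\eqref{eqClass} with $K=N/L$ and
have all rates $a_i\in[p_-,p_+]$. With $\Ch_d$ the Chebyshev polynomial of the
first kind of degree $d$, define
\begin{equation}
  \lambda_\pm=-\ln(1-p_\pm),\qquad
  \gamma=\frac{2-p_+-p_-}{p_+-p_-},\qquad r_d=\frac1{\Ch_d(\gamma)} .
\end{equation}

\begin{theorem}\label{thmTotal}
Let $d\ge1$ be an integer and $\ln T/\ln N\to\alpha\in(d-1,d)$. Consider
estimators $\hat m$ based on $A_1,\dots,A_T$.
\begin{enumerate}
\item[(a)] There is an estimator with $\sup_{\mathcal A}P[|\hat m/m-1|>r]\to0$
for every $r>r_d$.
\item[(b)] Assume $h_0\le\lambda_-/2$, $L\ge2\lambda_+$, and
$m_0<\lambda_-(1-1/\gamma)/4$. Then, for every $r<r_d$, every estimator has
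$\liminf_N\sup_{\mathcal A}P[|\hat m/m-1|>r]\ge1/2$.
\item[(c)] For every $h>0$ there are $\epsilon>0$ and two sequences of annealed
networks, not necessarily in $\mathcal A$, whose total activities are
indistinguishable. Both have $h_i=h$ and $g_i\in[1/2,3/2]$ for all $i$, and their
branching parameters tend to $1-\epsilon$ and $1+\epsilon$.
\end{enumerate}
\end{theorem}

Under the assumptions of (b), the best worst-case error is a staircase in
$\alpha$. It is constant between consecutive integers and never reaches zero.

For the proof, write $p_i(x)=1-e^{-h_i-g_ix}$ and $F(x)=N^{-1}\sum_ip_i(x)$. Given
$A_t=Nx$, the next value is a sum of independent Bernoulli variables with means
$p_i(x)$. By Lemma~\ref{lemConc} and Hoeffding's inequality, typically
\begin{equation}\label{eqWindow}
  |A_t-N\bar x|\le C\sqrt N\ln N,\qquad\text{where }F(\bar x)=\bar x .
\end{equation}
We use the duality between polynomial approximation and moment matching, a
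standard method in the estimation of functionals~\cite{lepski,wuyang}.

\begin{proof}[Proof of (a)]
Let
\[
  R(p)=r_d\,\Ch_d\Big(\frac{2p-p_+-p_-}{p_+-p_-}\Big).
\]
Then $|R|\le r_d$ on $[p_-,p_+]$ and $R(1)=1$. Hence there is a polynomial $\Pi$
of degree $d$ with $\Pi(0)=0$ and $(1-p)\Pi'(p)=1-R(p)$. The function
$\Psi(A)=\sum_i\Pi(p_i(A/N))$ has derivative
\begin{equation}
  \Psi'(A)=\frac1N\sum_ig_i\,[1-R(p_i(A/N))].
\end{equation}
We have $N^{-1}\sum_ig_i=m$, and $p_i(A/N)=a_i+o(1)$ in the range of
Eq.~\eqref{eqWindow}. In this range, therefore, $|\Psi'/m-1|\le r_d+o(1)$.

The $k$th cumulant of a Bernoulli variable is a polynomial in its mean, of degree
exactly $k$ and vanishing at zero. Thus $\Psi(A)$ is a fixed linear combination of
the first $d$ cumulants of $A_{t+1}$ given $A_t=A$. From $d$ independent draws,
Fisher's $k$-statistics estimate these cumulants without bias~\cite{fisher}. The
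first is the sample mean, and the $k$th, for $k\ge2$, is a shift-invariant
homogeneous polynomial of degree $k$. Central moments of order $2k$ are $O(N^k)$,
so we obtain an unbiased estimate $U$ of $\Psi(A)$ with variance at most $CN^d$.

Take the $M$ independent pairs $(A_{t_k},A_{t_k+1})$, $k\le M$. Using only their
first entries, collect them into groups of $d$ pairs with equal first entry, and
discard at most $d-1$ pairs per value. For $d=1$ nothing is discarded. For $d\ge2$,
Eq.~\eqref{eqWindow} limits the loss to $C\sqrt N\ln N=o(M)$ pairs. Each group $q$
gives a first entry $A^{(q)}$ and an estimate $U^{(q)}$. Let $\hat m$ be the
least-squares slope of $U^{(q)}$ against $A^{(q)}$.

Condition on the first entries. The mean of $\hat m$ is a convex combination of
difference quotients of $\Psi$, so its relative distance from $m$ is typically at
most $r_d+o(1)$. Its variance is at most $CN^d/\sum_q(A^{(q)}-\bar A)^2$, where
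$\bar A$ is the mean of the $A^{(q)}$.

By Fourier inversion and Eq.~\eqref{eqChar} below, each value of $A_t$ has
probability at most $C/\sqrt N$. The expected fraction of pairs of first entries
that are closer than $\sqrt N/\ln N$ thus tends to zero. With probability tending
to one, $\sum_q(A^{(q)}-\bar A)^2\ge cMN/\ln^2N$. The variance is then at most
$CN^{d-1}\ln^4N/T\to0$.
\end{proof}

For the lower bounds, define $Q_k(x)=N^{-1}\sum_ie^{-k(h_i+g_ix)}$. It is known
that sums of Bernoulli variables with matching power sums are close in
distribution~\cite{daskalakis}, and Chebyshev polynomials have been used to
construct such pairs~\cite{diakonikolas}. We need the following version for whole
trajectories, which is proved in Appendix~\ref{appMatch}.

\begin{lemma}\label{lemMatch}
Fix $x_0\in(0,1)$. Consider two annealed networks that satisfy Eq.~\eqref{eqClass}
and $F(x_0)=x_0+O(1/N)$. Suppose that their derivatives $Q_k^{(l)}(x_0)$ agree for
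all $k\ge1$, $l\ge0$ with $k+l\le d+1$. If $\ln T/\ln N\to\alpha<d$, their total
activities are indistinguishable.
\end{lemma}

Both constructions below use finitely many node types with rational frequencies.
For general $N$, we realize these frequencies exactly on all but a bounded number
of nodes. The remaining nodes copy one fixed type and have identical parameters in
the two networks. This preserves the exact matching and changes $F$ and $m$ by
$O(1/N)$.

\begin{proof}[Proof of (b)]
Choose rational points $\pi_0<\dots<\pi_d$ in $(p_-,p_+)$, close to the $d+1$
points of $[p_-,p_+]$ where $|R|=r_d$. Let $\sigma_j$ be the value at $p=1$ of the
$j$th Lagrange polynomial for these points. The $\sigma_j$ are rational, have sign
$(-1)^{d-j}$, and satisfy $\sum_j\sigma_jf(\pi_j)=f(1)$ for every polynomial $f$ of
degree at most $d$. In particular,
\begin{equation}\label{eqSigma}
  \sum_j\sigma_j=1,\qquad\sum_j\sigma_j(1-\pi_j)^k=0\quad(1\le k\le d).
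\end{equation}
Taking $f=R$ shows that $\|\sigma\|=\sum_j|\sigma_j|$ can be made arbitrarily close
to $1/r_d$.

Give type $j$ the frequency $|\sigma_j|/\|\sigma\|$, and set
$x_0=\sum_j\pi_j|\sigma_j|/\|\sigma\|$ and $g=\lambda_-/2$. In the first network,
types with $\sigma_j>0$ have $g_j=g$ and the others have $g_j=0$. In the second
network these roles are exchanged. In both, let
\[
  h_j=-\ln(1-\pi_j)-g_jx_0 .
\]
Then $p_j(x_0)=\pi_j$ in both networks, so that $F(x_0)=x_0$ and all $Q_k(x_0)$
agree. For $l\ge1$, the two values of $Q^{(l)}_k(x_0)$ differ by
$(-kg)^l\sum_j\sigma_j(1-\pi_j)^k/\|\sigma\|$. By Eq.~\eqref{eqSigma}, this vanishes
for $k\le d$. The branching parameters, however, are
\begin{equation}
  m_\pm=\frac g2\Big(1\pm\frac1{\|\sigma\|}\Big).
\end{equation}
The assumptions on $h_0,L,m_0$ ensure Eq.~\eqref{eqClass}, and the rates are
$\pi_j+o(1)$. Both networks therefore belong to $\mathcal A$ for large $N$, and they
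are indistinguishable by Lemma~\ref{lemMatch}. For $r<1/\|\sigma\|$, no number is
within relative distance $r$ of both $m_+$ and $m_-$. The two error probabilities
thus sum to at least $1-o(1)$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $b=1+(d+1)(d+2)/2$. Consider types $j=0,\dots,b$ with input $h$ and
$g_j=1+(j-b/2)\Delta$, where $0<\Delta<1/b$. Equal frequencies give $m=1$. The
corresponding fixed point $x_0$ of $F$ depends continuously on $\Delta$ and lies in
$[1-e^{-h},1)$. Hence $\vartheta=e^{-\Delta x_0}<1$ is continuous and tends to one
as $\Delta\to0$, and we can choose $\Delta$ such that $\vartheta$ is rational.
Define rational numbers $\sigma_j$ by
\begin{equation}
  \sum_{j=0}^b\sigma_jy^j=(y-1)\prod_{k=1}^{d+1}(y-\vartheta^k)^{d+2-k}.
\end{equation}
Then $\sum_j\sigma_j=0$ and $\sum_jj\sigma_j>0$. The multiple roots give
$\sum_j\sigma_jg_j^le^{-kg_jx_0}=0$ for $k\ge1$ and $k+l\le d+1$. For a small
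rational $\eta>0$, the frequencies $1/(b+1)\pm\eta\sigma_j$ are positive and leave
all these $Q_k^{(l)}(x_0)$ unchanged. Lemma~\ref{lemMatch} applies with $h_0=h$,
$L=h+3/2$, and $m_0=1/2$, and the branching parameters are
$1\pm\eta\Delta\sum_jj\sigma_j$.
\end{proof}

\section{Discussion}
\label{secDiscussion}

We have shown that, for driven high-degree branching networks with equal
out-strengths, coalescence can be corrected without knowing the topology or the
inputs and without full sampling. Each node loses a fraction of its response that
is given by its own rate. If nodes are resolved, this loss can be undone node by
node, and about $\sqrt{N/K}$ random nodes suffice. Once the activity is summed, the
rates show only in higher cumulants, and each further order costs a factor of $N$
in recording length.

For experiments, these results favor resolving individual units over pooling more
of them. They also affect the interpretation of values near criticality. By
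Eq.~\eqref{eqBias}, for large $K$ a macroscopic value of $0.98$ corresponds to
$m\approx0.981$ if the weighted rate $\sum_i\mu_ia_i$ is $10^{-3}$, but to
$m\approx1$ if it is $0.02$. The weighted rate need not equal the mean rate. A fit
of a prescribed scaling function remains appropriate when the ensemble is
known~\cite{zierenberg}. By Theorem~\ref{thmTotal}, no fit to a polynomially long
recording of the total activity is consistent for all topologies.

Equal out-strengths make $m$ a single number. If the out-strengths
$m_j=\sum_iw_{ij}$ instead vary between positive constants, Eq.~\eqref{eqKey} holds
with $m$ replaced by the average of the $m_j$ with non-negative weights
$\Cov[s^j_1,A_0]$. The proof of Theorem~\ref{thmUpper} is unchanged and shows that
$\mRW$ estimates this average. This covers the convention of
Ref.~\cite{zierenberg}, in which the transmission probabilities rather than the
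weights sum to $m$, so that $m_j=m[1+O(1/K)]$. We do not claim that the average
equals the spectral radius in general.

Our constants deteriorate as $h_0\to0$, so the results do not cover a separation of
timescales. The sample must be uniformly random, which local electrode arrays need
not provide. The lower bounds of Theorem~\ref{thmTotal} extend to every larger
class, but the matching upper bound is proved only for annealed networks and
non-integer $\alpha$. The networks that attain $r_d$ need not be near criticality,
and the gap $\epsilon$ in part (c) depends on $d$ and $h$ and may be very small.
Finally, at bounded degree the input of a node no longer concentrates, and
Eq.~\eqref{eqKey} has a finite error. Whether a vanishing subsample determines $m$
in that regime remains open.

\appendix

\section{Loss of memory and concentration of the input}
\label{appBasic}

\begin{proof}[Proof of Lemma~\ref{lemMemory}]
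Condition on the transmission variables. If no path of transmitting connections
leads from time $0$ to node $i$ at time $u$, the two copies agree there. Otherwise,
fix one such path. An external input at any of its $u$ positions after time $0$
activates its endpoint in both copies. The probability that there is no such input
is at most $e^{-h_0u}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemConc}]
The map $\Phi_i(\lambda)=h_i+\sum_jw_{ij}(1-e^{-\lambda_j})$ sends $[h_0,L]^N$ into
itself. Since $\lambda e^{-\lambda}\le1-e^{-\lambda}$,
\[
  \sum_j\frac{\partial\ln\Phi_i}{\partial\ln\lambda_j}
  \le\frac{\Phi_i-h_i}{\Phi_i}\le1-\frac{h_0}L,
\]
and all terms of the sum are non-negative. Thus $\Phi$ is a contraction in
Thompson's metric~\cite{thompson},
$\mathrm{dist}(\lambda,\lambda')=\max_i|\ln(\lambda_i/\lambda_i')|$, and it has a
unique fixed point $\bar\lambda$.

The dynamics satisfy $\lambda^i_{t+1}=\Phi_i(\lambda_t)+\sum_jw_{ij}\zeta^j_{t+1}$.
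As $\sum_jw_{ij}^2\le L/K$, Hoeffding's inequality shows that the last sum exceeds
$\delta$ in absolute value with probability at most $2e^{-2\ln^2N/L}$. Typically,
this happens for no node during $\ell$ consecutive steps. In each of these steps,
\[
  \mathrm{dist}(\lambda_{t+1},\bar\lambda)
  \le(1-h_0/L)\,\mathrm{dist}(\lambda_t,\bar\lambda)+\delta/h_0 .
\]
Iteration gives a distance of at most $L\delta/h_0^2$ plus a negligible term, which
proves the concentration.

Finally, let $\bar p_i=1-e^{-\bar\lambda_i}\in[1-e^{-h_0},1]$. Then
$(J\bar p)_i=e^{-\bar\lambda_i}(\bar\lambda_i-h_i)\le(1-h_0/L)\bar p_i$, which gives
the bound on the row sums.
\end{proof}

\section{Fluctuations of the total activity on an arbitrary topology}
\label{appFluct}

\begin{proof}[Proof of Lemma~\ref{lemFluct}]
We use Lemma~\ref{lemResponse}, whose proof relies only on Lemma~\ref{lemConc}. For
$t\ge0$ and increasing $f$, Harris' inequality gives
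\[
  \langle f(s_t)\zeta^j_0\rangle
  =\big\langle\Cov[f(s_t),s^j_0\,|\,s_{-1}]\big\rangle\ge0 .
\]
We may therefore take $\Xi=\zeta^j_0$. The initial values
$\langle s^i_0\zeta^j_0\rangle$ vanish for $i\ne j$ and lie in $[c,1/4]$ for $i=j$.
Iterating Eq.~\eqref{eqResponse} proves Eq.~\eqref{eqImpulse}, because
$\delta\ell\le2$ and the powers of $J$ have bounded row sums.

Let $v_j(u)=\sum_i(J^u)_{ij}\le CN$ and
$\Sigma=\sum_{u=0}^{\ell-1}\sum_jv_j(u)^2\ge N$. The variables $\zeta^j_t$ are
centered and orthogonal, with variance at most $1/4$. Bessel's inequality,
stationarity, and Eq.~\eqref{eqImpulse} give
\begin{equation}\label{eqBessel}
  V\ge4\sum_{u=0}^{\ell-1}\sum_j\langle A_0\zeta^j_{-u}\rangle^2\ge c\,\Sigma .
\end{equation}

Next, consider a clipped chain in which $\lambda^i_t$ is projected onto
$[\bar\lambda_i-C_0\delta,\bar\lambda_i+C_0\delta]$ before the activation
probability is computed. Start it from the stationary state $s_0$ of the original
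chain. By Lemma~\ref{lemConc}, the two chains can be coupled so that they typically
agree up to time $\ell$.

Couple two copies of the clipped chain by using the same uniform random number for
each update. The vector $e_u$ of their disagreement probabilities satisfies
$e_{u+1}\le e^{C_0\delta}Je_u$ componentwise. Changing $s^j_{\ell-u}$ thus changes
the conditional mean of $A_\ell$ by at most $Cv_j(u)$. Changing the entire initial
state changes it by at most $C\sum_jv_j(\ell)$, which is negligible.

Reveal the states at times $1,\dots,\ell$ one node at a time. Since the nodes of one
time step are conditionally independent, the martingale increments of $A_\ell$ are
bounded by $Cv_j(u)$. By Azuma's inequality, $A_\ell$ in the clipped chain is
typically within $C\sqrt\Sigma\ln N$ of its mean. This mean differs negligibly from
that of the original chain, and Eq.~\eqref{eqBessel} completes the proof.
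\end{proof}

\section{Indistinguishability of annealed networks with matching moments}
\label{appMatch}

\begin{proof}[Proof of Lemma~\ref{lemMatch}]
We mark the second network by a tilde. By concavity, $F(x)/x$ has derivative at most
$-F(0)\le-c$ on $(0,1]$. Hence $\bar x=x_0+O(1/N)$ for both networks. By
Eq.~\eqref{eqWindow}, both typically stay in a window
$\mathcal W=\{A:|A-Nx_0|\le C\sqrt N\ln N\}$.

\emph{One step.} Fix $Nx\in\mathcal W$. Let $P(y)$ be the distribution of the next
value, with generating function $G(z)=\prod_i[1+(z-1)p_i(x)]$. The function
\[
  \frac1N\ln G=\sum_{k\ge1}\frac{(-1)^{k-1}}k(z-1)^k\,\frac1N\sum_ip_i(x)^k
\]
is analytic and bounded in a complex neighborhood of $(z,x)=(1,x_0)$, uniformly in
$N$. The average of $p_i(x)^k$ is a fixed linear combination of $1,Q_1,\dots,Q_k$.
The Taylor polynomials of total degree $d+1$ therefore agree for the two networks.
For $|z-1|\le C\ln N/\sqrt N$, it follows that
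\begin{equation}\label{eqLogG}
  |\ln G(z)-\ln\tilde G(z)|\le C\beta,\qquad\beta=N^{-d/2}\ln^{d+2}N\to0 .
\end{equation}
All $p_i(x)$ are bounded away from $0$ and $1$. The identity
$|1-p+pe^{\mathrm i\varphi}|^2=1-2p(1-p)(1-\cos\varphi)$ then gives, for both
networks,
\begin{equation}\label{eqChar}
  |G(e^{\theta+\mathrm i\varphi})|\le G(e^\theta)\,e^{-cN\varphi^2},
  \qquad|\theta|\le1,\ |\varphi|\le\pi .
\end{equation}

Under both $P$ and $\tilde P$, the next value typically satisfies
$|y-Nx_0|\le C\sqrt N\ln N$, with a larger constant. Fix such an integer $y$. The
tilted distribution $\tilde P(y')e^{\theta y'}/\tilde G(e^\theta)$ is again that of
a sum of independent Bernoulli variables. For $|\theta|\le1$, its mean increases
with $\theta$ at a rate of at least $cN$. We can thus choose
$|\theta|\le C\ln N/\sqrt N$ such that the mean equals $y$. By Darroch's theorem, an
integer mean of such a sum is a mode~\cite{darroch}. Since the variance is at most
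$N/4$, the mode has probability at least $c/\sqrt N$, so that
\begin{equation}\label{eqMode}
  \tilde P(y)\ge cN^{-1/2}e^{-\theta y}\tilde G(e^\theta).
\end{equation}
On the other hand, Fourier inversion gives
\[
  |P(y)-\tilde P(y)|\le\frac{e^{-\theta y}}{2\pi}\int_{-\pi}^\pi
  \big|G(e^{\theta+\mathrm i\varphi})-\tilde G(e^{\theta+\mathrm i\varphi})\big|
  \,d\varphi .
\]
For $|\varphi|\le\ln N/\sqrt N$, Eqs.~\eqref{eqLogG} and~\eqref{eqChar} bound the
integrand by $C\beta\tilde G(e^\theta)e^{-cN\varphi^2}$. For larger $|\varphi|$, it
is a negligible multiple of $\tilde G(e^\theta)$, because
$G(e^\theta)\le C\tilde G(e^\theta)$. Comparison with Eq.~\eqref{eqMode} yields
$|P(y)/\tilde P(y)-1|\le C\beta$. The remaining values of $y$ have negligible mass,
so
\begin{equation}\label{eqAffinity}
  \sum_y\sqrt{P(y)\tilde P(y)}
  =1-\frac12\sum_y\Big(\sqrt{P(y)}-\sqrt{\tilde P(y)}\Big)^2\ge1-C\beta^2 .
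\end{equation}

\emph{Whole trajectories.} Let an auxiliary chain use $P$ inside $\mathcal W$ and
$\tilde P$ outside. Start all three chains at time $-\ell$ from the stationary
distribution of the second network. Apply Eq.~\eqref{eqAffinity} successively,
beginning with the last step. The corresponding sum over paths of the auxiliary and
the second chain is then at least $(1-C\beta^2)^{T+\ell}$. This tends to one for
$\alpha<d$, so these two chains are indistinguishable.

In particular, the auxiliary chain stays in $\mathcal W$ with probability tending to
one. It is therefore also indistinguishable from the first chain. By
Lemma~\ref{lemMemory}, the last $T$ values of the first chain differ negligibly in
distribution from its stationary recording.
\end{proof}

\end{document}
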